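\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\eop}{\varepsilon_{\mathrm{op}}}
\newcommand{\norm}[1]{\lVert#1\rVert_\infty}

\title{Coverage-Augmented Bisimulation Bounds via One Linear Recursion:\\
Frozen Pairs as Per-Step Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bisimulation metric can be approximated cheaply by updating a chosen set of state pairs and
freezing the others. Shihab and Mondal proved that after $t$ such sweeps the error is at most
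$\max(\rho,\eop/(1-\gamma))+\gamma^t\Delta_0$, where $\rho$ is the largest frozen error, $\eop$
the accuracy of an update, $\gamma$ the discount, and $\Delta_0$ the initial error. Their proof
solves a nonlinear recursion for the error on updated pairs and uses three case analyses. We give
a simpler proof of all four parts of their theorem. The observation behind it is that freezing a
pair acts as an ordinary per-step error of size at most $(1-\gamma)\rho$. The global error
therefore obeys a linear recursion, and every error estimate in the theorem follows by
substitution. The argument also tightens the transient term, and its anytime bounds do not
require the initialization to lie below the metric.
\end{abstract}

\section{Introduction}
An agent can share experience between two states when they offer similar rewards and lead to
similar futures. The bisimulation metric $d$ of \citet{ferns2004metrics} turns this recursive
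description into a fixed-point equation, with one unknown for each pair of states. Solving it by
iteration takes quadratically many transport computations per sweep.

\citet{shihab2026} reduce the work by updating only the \emph{covered} pairs proposed by a
nearest-neighbor index. All other pairs stay \emph{frozen} at their initial values. Their main
analytical result (their Theorem~2) bounds the resulting error at every sweep, both on covered
pairs and globally, and describes the limit when the updates are exact.

The apparent obstacle is that covered errors contract and frozen errors do not. The original
proof accordingly follows the covered error $e_t$ and treats the frozen error $\rho$ as boundary
data. This gives
\begin{equation}\label{eq:old}
e_{t+1}\le\psi(e_t),\qquad \psi(x)=\eop+\gamma\max(x,\rho).
\end{equation}
One case analysis locates the fixed point of $\psi$, a second converts it into a global bound, and
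a third bounds the covered error of the exact limit.

The two kinds of pairs can in fact be treated alike. Let $E_t$ be the \emph{global} error. The
error $x$ at a frozen pair is at most $\rho$, and it is at most $E_t$ because it is already
present at time $t$. Averaging these two bounds gives
\[
x\le(1-\gamma)\rho+\gamma E_t.
\]
This is the inequality satisfied by a covered pair, with $(1-\gamma)\rho$ in place of $\eop$. We
draw two consequences.
\begin{itemize}\setlength{\itemsep}{0pt}
\item We prove the full coverage-augmented theorem (Theorem~\ref{thm:error}) and its exact
identity (Corollary~\ref{cor:identity}) from one linear recursion, with neither the map $\psi$
nor any of the three case analyses. The only result used without proof is Banach's fixed-point
theorem, which already serves to define $d$.
\item At no extra cost, we obtain the sharper estimate \eqref{eq:main} and drop the hypothesis
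$d_0\le d$ from the anytime bounds. One statement then serves runs started below the metric and
runs started above it.
\end{itemize}

\section{Setup and Related Work}\label{sec:setup}
Let $(\Scal,\Acal,P,R,\gamma)$ be a finite Markov decision process with rewards in $[0,L]$ and
$0\le\gamma<1$. Write $\Pcal$ for the set of unordered pairs of distinct states. A \emph{table}
is a function $f:\Pcal\to\mathbb{R}$, also read as a symmetric function on $\Scal\times\Scal$
that vanishes on the diagonal. Inequalities between tables are entrywise, an empty maximum is
$0$, and $\gamma^0=1$. For $s\ne s'$ put
\begin{equation}\label{eq:T}
(Tf)(s,s')=\max_{a\in\Acal}\Big[\,|R(s,a)-R(s',a)|
+\gamma\min_{\pi}\sum_{u,v\in\Scal}\pi(u,v)f(u,v)\Big],
\end{equation}
where $\pi$ runs over the couplings of $P(\cdot\mid s,a)$ and $P(\cdot\mid s',a)$. The
bisimulation metric is the unique table with $Td=d$, and the reward pseudometric is $d_R:=T0$.
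They satisfy $0\le d_R\le d\le L/(1-\gamma)$. Appendix~\ref{app:proof} includes proofs of these
standard facts.

The metric is due to \citet{ferns2004metrics}, and \citet{suilen2026} have recently identified it
with the value function of a robust decision process on pairs. Algorithms that work on selected
pairs include the on-the-fly methods of \citet{comanici2012} and \citet{bacci2013}. The theorem
considered here, with its coverage gap $\rho$, belongs to \citet{shihab2026}. Their Appendix~B is
the only earlier proof of it that we know.

Our tools come from discounted dynamic programming. Lemma~\ref{lem:shift} is the
monotonicity-and-discounting condition of \citet{blackwell1965}. Linear propagation of per-step
errors is the standard analysis of approximate value iteration \citep{bertsekas1996}, and
\eqref{eq:main} has the form of the finite-time bound in \citet[Eq.~(5)]{scherrer2012}.
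Analyzing a backup followed by a nonexpansive map as a single contraction, as we do for exact
updates, is familiar from \citet{gordon1995}. What we add is the averaging step that brings
frozen pairs within this standard analysis.

\section{Algorithm: the Restricted Iteration}\label{sec:algo}
The inputs are a covered set $\Ccal\subseteq\Pcal$, an initial table $d_0$, and a \emph{backup}
$B$, which assigns to each table $f$ real values $Bf(p)$ for $p\in\Ccal$. The iteration is
\begin{equation}\label{eq:F}
f_0=d_0,\qquad f_{t+1}=Ff_t,\qquad
(Ff)(p):=\begin{cases}Bf(p),&p\in\Ccal,\\ d_0(p),&p\notin\Ccal.\end{cases}
\end{equation}
We call $B$ \emph{exact} if $Bf=Tf$ on $\Ccal$ for every table $f$. The set $\Ccal$ is arbitrary,
so the embedding and index that select it play no part in what follows.

\section{Guarantees}\label{sec:theory}
We use the same accuracy hypothesis as \citet[Assumption~2]{shihab2026}.

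\begin{assumption}[Backup accuracy]\label{asm:backup}
For some $\eop\ge0$, we have $|Bf-Tf|\le\eop$ on $\Ccal$ whenever
$\norm{f}\le K:=(L+\eop)/(1-\gamma)$.
\end{assumption}

An exact backup has $\eop=0$. Denote the global and covered errors by
\[
E_t:=\norm{f_t-d},\qquad e_t:=\max_{p\in\Ccal}|f_t(p)-d(p)|,
\]
and set
\[
\Delta_0:=E_0,\qquad
\rho:=\max_{p\notin\Ccal}|d_0(p)-d(p)|,\qquad
M:=\max\Big(\rho,\frac{\eop}{1-\gamma}\Big).
\]
When $d_0\le d$, this $\rho$ is the coverage gap of \citet{shihab2026}.

\begin{theorem}[Coverage-augmented error, after Shihab and Mondal]\label{thm:error}
Run \eqref{eq:F} under Assumption~\ref{asm:backup}. If $B$ is not exact, suppose that the run
starts within the range of that assumption, $\norm{d_0}\le K$, as it does whenever
$0\le d_0\le d$. Then for all $t\ge0$,
\begin{equation}\label{eq:main}
E_t\le(1-\gamma^t)M+\gamma^t\Delta_0,
\end{equation}
and the following statements hold.
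\begin{enumerate}
\item[\emph{(A)}] \emph{(covered)}
$e_t\le\max\big(\eop/(1-\gamma),\ \eop+\gamma\rho\big)+\gamma^t\Delta_0$.
\item[\emph{(B)}] \emph{(global)}
$E_t\le M+\gamma^t\Delta_0$, and $\norm{\hat d-d}\le M$ for each limit point $\hat d$ of the
iterates.
\item[\emph{(C)}] \emph{(full coverage)}
If $\Ccal=\Pcal$, then $\rho=0$ and $E_t\le\eop/(1-\gamma)+\gamma^t\Delta_0$.
\item[\emph{(D)}] \emph{(exact backup)}
Let $B$ be exact, and let $d_0\le d$ satisfy $Td_0\ge d_0$ on $\Ccal$; both $d_0=0$ and $d_0=d_R$
qualify. Then $F$ has a unique fixed point $\hat d$, the iterates increase to it,
$d_0\le\hat d\le d$, and $\max_{\Ccal}|\hat d-d|\le\gamma\rho$.
\end{enumerate}
\end{theorem}
\noindent\emph{See Appendix~\ref{app:proof} for the proof.} For exact backups the frozen pairs
attain the limiting bound in (B), which recovers Corollary~3 of \citet{shihab2026}.

\begin{corollary}[Coverage identity]\label{cor:identity}
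In the setting of part \emph{(D)}, $\norm{\hat d-d}=\rho$.
\end{corollary}
\noindent\emph{See Appendix~\ref{app:proof} for the proof.}

\section{Discussion}\label{sec:disc}
\paragraph{Why the recursion is linear.}
Define $\widetilde Tf$ to be $Tf$ on $\Ccal$ and $(1-\gamma)d+\gamma f$ elsewhere. This operator
is a $\gamma$-contraction whose fixed point is the true metric. Off $\Ccal$ we have
$f_{t+1}-\widetilde Tf_t=(1-\gamma)(d_0-d)$. The restricted iteration is thus ordinary
approximate value iteration for $\widetilde T$, with per-step error at most
$\max(\eop,(1-\gamma)\rho)$. The two errors combine by a maximum because they occur at different
pairs. This is consistent with the impossibility result of \citet[Proposition~4]{shihab2026},
which excludes bounds in terms of index quality alone: our per-step error involves $\rho$.

\paragraph{What the proof removes and what it keeps.}
The original proof is elementary, and the saving lies in how many separate arguments are needed.
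Bounding the global error first removes the nonlinear recursion \eqref{eq:old}, the computation
of its fixed point, and the comparison of that fixed point with $\rho$. The estimate $\gamma\rho$
in (D) needs no derivation of its own, since it is the limit of (A). Regarding $F$ as a map on all
tables replaces both the well-posedness lemma on an affine subspace and the later identification
of the monotone limit by one application of Banach's theorem. We keep three standard steps that
also appear in the original, each proved below: the coupling comparison, the bound
$\norm{f_t}\le K$, and monotonicity from a sub-solution.

\paragraph{What is asked of the initialization.}
The printed statement of \citet{shihab2026} says only $d_0\le d$. Their proof uses
$0\le d_0\le d$ to obtain $\norm{d_0}\le K$, so we have stated this weaker condition explicitly.
It cannot simply be omitted for inexact backups. With two states, one covered pair and
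$d_0=-K-1$, Assumption~\ref{asm:backup} leaves $Bd_0$ unconstrained, and $E_1$ can be arbitrarily
large. On the other hand, (A)--(C) do not depend on the sign of $d_0-d$. Taking an exact backup
and $d_0\equiv L/(1-\gamma)$ gives the error estimates for their upper arm (their
Proposition~5(iv)) without a second proof.

\section{Conclusion}
In a $\gamma$-contractive iteration, freezing an entry at error $\rho$ can be accounted for as an
error of $(1-\gamma)\rho$ at each step. With this accounting, the covered, global, full-coverage
and exact-backup error bounds of Shihab and Mondal all come from a single linear recursion.

\begin{thebibliography}{99}

\bibitem[Bacci et~al.(2013)]{bacci2013}
G.~Bacci, G.~Bacci, K.~G. Larsen, and R.~Mardare.
On-the-fly exact computation of bisimilarity distances. In \emph{TACAS}, 2013.

\bibitem[Bertsekas and Tsitsiklis(1996)]{bertsekas1996}
D.~P. Bertsekas and J.~N. Tsitsiklis.
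\emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem[Blackwell(1965)]{blackwell1965}
D.~Blackwell. Discounted dynamic programming.
\emph{Annals of Mathematical Statistics}, 36(1):226--235, 1965.

\bibitem[Comanici et~al.(2012)]{comanici2012}
G.~Comanici, P.~Panangaden, and D.~Precup.
On-the-fly algorithms for bisimulation metrics. In \emph{QEST}, 2012.

\bibitem[Ferns et~al.(2004)]{ferns2004metrics}
N.~Ferns, P.~Panangaden, and D.~Precup.
Metrics for finite Markov decision processes. In \emph{UAI}, 2004.

\bibitem[Gordon(1995)]{gordon1995}
G.~J. Gordon. Stable function approximation in dynamic programming.
Technical Report CMU-CS-95-103, Carnegie Mellon University, 1995.

\bibitem[Scherrer(2012)]{scherrer2012}
B.~Scherrer. On the use of non-stationary policies for infinite-horizon discounted Markov
decision processes. arXiv:1203.5532, 2012.

\bibitem[Shihab and Mondal(2026)]{shihab2026}
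I.~F. Shihab and J.~J. Mondal. Sub-quadratic bisimulation metrics via approximate nearest
neighbors: Coverage-augmented guarantees and computable two-sided certificates.
arXiv:2608.06762, 2026.

\bibitem[Suilen and P\'erez(2026)]{suilen2026}
M.~Suilen and G.~A. P\'erez. On the complexity of robust Markov decision processes and
bisimulation metrics. arXiv:2604.26748, 2026.

\end{thebibliography}

\appendix
\section*{Technical Appendix}

\section{Proof of Theorem~\ref{thm:error} and Corollary~\ref{cor:identity}}\label{app:proof}

\paragraph{Setup.}
We use Banach's theorem in the following form: a $\gamma$-contraction of
$(\mathbb{R}^{\Pcal},\norm{\cdot})$ with $\gamma<1$ has exactly one fixed point, and its iterates
converge to that point from every start.

\begin{lemma}[Comparison]\label{lem:shift}
If $f\le g+c$ for a constant $c\ge0$, then $Tf\le Tg+\gamma c$. In particular, $T$ is monotone
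and is a $\gamma$-contraction.
\end{lemma}
\begin{proof}
The inequality $f\le g+c$ also holds on the diagonal, so $\sum\pi f\le\sum\pi g+c$ for every
coupling $\pi$. Inserting this in \eqref{eq:T} proves the first claim. Take $c=0$ for
monotonicity. For contraction, take $c=\norm{f-g}$ and use both orders of $f,g$.
\end{proof}

Hence $d$ exists and is unique. Since $0\le T0=d_R\le L$, the tables $T^n0$ increase to $d$, and
$\norm{Tf}\le L+\gamma\norm{f}$ for every $f$. In particular, $0\le d_R\le d\le L/(1-\gamma)$.

\paragraph{Proof of Theorem~\ref{thm:error}.}
We have $|Bf_t-Tf_t|\le\eop$ on $\Ccal$ for every $t$. This is trivial for an exact backup.
Otherwise $\norm{f_t}\le K$ by induction, since frozen entries do not change and a new covered
entry has absolute value at most $L+\gamma K+\eop=K$.

\emph{The linear recursion.} At a covered pair, use $d=Td$ and contraction. At a frozen pair, the
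error is the same at times $t$ and $t+1$, so it is at most both $\rho$ and $E_t$, and hence at
most any weighted average of the two. Thus
\begin{equation}\label{eq:step}
|f_{t+1}(p)-d(p)|\le
\begin{cases}
\eop+\gamma E_t,&p\in\Ccal,\\
(1-\gamma)\rho+\gamma E_t,&p\notin\Ccal.
\end{cases}
\end{equation}
Both lines are at most $(1-\gamma)M+\gamma E_t$. Therefore $E_{t+1}-M\le\gamma(E_t-M)$, and
iterating gives \eqref{eq:main}.

\emph{Parts (A)--(C).} Inequality \eqref{eq:main} implies $E_t\le M+\gamma^t\Delta_0$, and passing
to the limit along a convergent subsequence completes (B). Part (C) is (B) with $\rho=0$. For (A),
we have $e_0\le\Delta_0$, and substituting (B) into the first line of \eqref{eq:step} gives
\[
e_{t+1}\le\eop+\gamma M+\gamma^{t+1}\Delta_0
=\max\Big(\eop+\gamma\rho,\ \frac{\eop}{1-\gamma}\Big)+\gamma^{t+1}\Delta_0.
\]

\emph{Part (D).} Each entry of $Ff$ is now the corresponding entry of $Tf$ or a constant, so $F$
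is a monotone $\gamma$-contraction on all tables. By Banach's theorem, $f_t=F^td_0$ converges to
its unique fixed point $\hat d$. The hypotheses give $d_0\le Fd_0$, $d_0\le d$ and $Fd\le d$, so
monotonicity yields
\[
F^td_0\le F^{t+1}d_0\le F^{t+1}d\le d.
\]
Hence the iterates increase and $d_0\le\hat d\le d$. Letting $t\to\infty$ in (A) with $\eop=0$
gives $\max_{\Ccal}|\hat d-d|\le\gamma\rho$. Finally, any $d_0$ with $0\le d_0\le d_R$ qualifies,
because $d_0\le d_R=T0\le Td_0$ and $d_R\le d$. \qed

\paragraph{Proof of Corollary~\ref{cor:identity}.}
Part (B) with $\eop=0$ gives $\norm{\hat d-d}\le\rho$. The reverse inequality holds because
$\hat d=d_0$ off $\Ccal$. \qed

\end{document}
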